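# Minimax Distributional Regression for Events Chosen After the Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for set-indexed distributional regression with neural networks concern events that are fixed before the covariate is observed. This paper studies estimation of the conditional law itself, with the error at each covariate value measured by the worst event in a family $\Lambda$. Suppose that conditional densities are bounded and that each conditional event probability lies within $b$ of a class of pseudo-dimension $v$. For every VC family on an arbitrary response space, we identify an index $\lambda$ such that the best possible oracle inequality is $b^2+(v/n)^{2/\lambda}$, up to a factor $n^{o(1)}$. The index is not determined by the VC dimension. In $\mathbb R^u$ it equals $2$ for orthants, $u+1$ for half-spaces and $u+2$ for balls. Under hierarchical composition models with mean regression rate $n^{-2/(2+\gamma)}$, an estimator built from ReLU networks recovers the whole conditional distribution function at that same rate, in every response dimension. For half-spaces and sufficiently many covariates, the minimax rate is instead $n^{-2/(u+1+\gamma)+o(1)}$.

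## 1 Introduction

A fitted conditional distribution is usually consulted after the covariate has been observed. The endpoints of a prediction interval move with the covariate, and so do the weights of a portfolio whose probability of loss must be reported. A useful estimate should therefore be accurate for all relevant events at once, at most covariate values.

Let $\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$, and let $P_x^*$ be the law of $Y$ given $X=x$. Ren et al. (2026) proposed to treat an arbitrary response space through the functions $F_A^*(x)=P_x^*(A)$, where $A$ ranges over a family $\Lambda$ of events. They assume only that each $F_A^*$ is separately a hierarchical composition. For nested families and for orthants, they show that ReLU networks achieve the mean regression rate in the loss $\sup_A n^{-1}\sum_i\{\widehat F_A(x_i)-F_A^*(x_i)\}^2$. They leave open lower bounds, and they note that the sets must be specified beforehand.

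That loss allows a different event to be badly estimated at each $x$. We therefore move the supremum inside and study

$$R(\widehat P)=\mathbb E\sup_{A\in\Lambda}\big|\widehat P_X(A)-P_X^*(A)\big|^2,\tag{1}$$

where $X$ is a new covariate. This risk bounds the mean squared error of the probability reported for any event $\widehat A(X)\in\Lambda$ selected using both the data and $X$. In particular, it controls the conditional coverage error of every prediction set taken from $\Lambda$. Our question is which families $\Lambda$ allow (1) to converge at the mean regression rate, and what the rate is for the others.

### 1.1 Summary of results

**Estimator.** We construct a multiscale estimator whose output is a probability measure at every $x$. It thus respects every inclusion and additivity relation among events. Theorem 1 bounds its risk for an arbitrary regression class.

**General theory.** We define a localization index $\lambda$, which measures how many small perturbations of a distribution can be arranged so that no event is sensitive to many of them. Theorems 2 and 3 show that $\lambda$ is exactly the optimal exponent in oracle inequalities for (1). In this sense, distributional regression is as easy as mean regression if and only if $\lambda=2$. Theorem 4 computes the index for standard families.

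**Minimax rates for dense ReLU networks.** For hierarchical composition models with mean regression rate $n^{-2/(2+\gamma)}$, Theorem 5 gives the following rates, up to factors $n^{o(1)}$.

| Family | VC dimension | $\lambda$ | Minimax rate for (1) |
|---|---|---|---|
| Nested sets in any space | $1$ | $2$ | $n^{-2/(2+\gamma)}$ |
| Lower orthants in $\mathbb R^u$ | $u$ | $2$ | $n^{-2/(2+\gamma)}$ |
| Lower half-spaces in $\mathbb R^u$ | $u$ | $u+1$ | $n^{-2/(u+1+\gamma)}$, given enough covariates |
| Balls in $\mathbb R^u$, $u\ge2$ | $u+1$ | $u+2$ | at most $n^{-2/(u+2+\gamma)}$ |

### 1.2 Related work

**Distributional regression.** Regression of event indicators goes back to Foresi and Peracchi (1995). The closest results to ours are those of Madrid Padilla et al. (2025) and Ren et al. (2026), both of which keep the supremum outside the average over covariates. Their argument only counts indicator vectors, so it gives the same exponent for orthants and half-spaces. Summing their bounds over a net of events controls the in-sample version of (1), but even for a scalar response it yields only the $2/3$ power of the regression rate. Kunkel et al. (2026) obtain the regression rate for the energy score under Hölder smoothness. That score averages over events.

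**Local averaging.** For local averages, uniformity over events at a given $x$ follows from empirical process theory, because the same weights serve every event (Stute, 1986). Ohn (2026) uses this principle to obtain minimax conditional coverage. The resulting exponents depend on the full covariate dimension. In our setting each event may have its own low-dimensional structure, and our exponents do not involve that dimension.

**Multi-output learning.** Raman et al. (2023) show that a multi-output class is learnable when each coordinate is. Foster and Rakhlin (2019) give complexity bounds for the maximum norm that grow with the number of outputs. We need the precise dependence on the geometry of infinitely many outputs.

**Techniques.** Our selection rule adapts the tests of Birgé (2006) and the median-of-means tournaments of Lugosi and Mendelson (2020). The duality argument uses Maurey's sampling method (Pisier, 1981), and the index is similar in spirit to the statistical query dimensions of Feldman (2017). The half-space perturbations are localized ridgelets (Candès, 1999). The contrast between orthants and half-spaces parallels the one in discrepancy theory, from which we also take the dyadic decomposition of orthants (Matoušek, 1999).

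### 1.3 Notation

Fix a known probability measure $\nu$ on $\mathcal Y$ and a constant $M\ge2$. We write $\|\cdot\|_q$ for the norm of $L^q(\nu)$, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. For $h\in L^1(\nu)$, put $h(A)=\int_Ah\,d\nu$ and $\|h\|_\Lambda=\sup_{A\in\Lambda}|h(A)|$. A $\delta$-net is a subset of $\Lambda$ that contains, for each $A\in\Lambda$, a set $A'$ with $\nu(A\triangle A')\le\delta$. The law of $X$ is $\Pi$.

Constants in $\lesssim$ may depend on $\Lambda$, $\nu$, $M$ and the parameters of the hierarchical class. We take $n\ge3$ and assume the usual measurability of suprema and selections.

### 1.4 Outline

Section 2 gives the model and the estimator. Section 3 states the general theory and its consequences for ReLU networks. Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Methodology

For a class $\mathcal F$ of functions on $\mathcal X$ and $b\ge0$, let $\mathcal M(\mathcal F,b)$ be the set of laws of $(X,Y)$ with two properties:

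- $P_x^*\le M\nu$ for all $x$;
- for each $A\in\Lambda$, some $G_A\in\mathcal F$ satisfies $|F_A^*-G_A|\le b$, $\Pi$-almost surely.

The design $\Pi$ is arbitrary, and no smoothness in $y$ is assumed. The minimax risk is

$$\mathfrak R_n(\mathcal F,b)=\inf_{\widehat P}\sup_{\mathcal M(\mathcal F,b)}R(\widehat P).$$

Some form of domination is necessary. Let $X$ be uniform on $\{1,\dots,2n\}$, let $Y=2X+\omega_X$ with unknown $\omega\in\{0,1\}^{2n}$, and let $\Lambda$ consist of the lower half-lines. Every $F_A^*$ is then a threshold function, and these form a class of pseudo-dimension one. Yet $\omega_X$ is unobserved with probability at least $1/2$, so the minimax risk is at least $1/8$.

The estimator uses a few events to approximate all the others.

**Definition 1.** A finite nonempty $Q\subset\Lambda$ is a *$(\rho,B,\epsilon)$-skeleton* if every $A\in\Lambda$ admits a decomposition $\mathbf 1_A=t+s+e$ in $L^1(\nu)$ with

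$$t=c_0+\sum_{A'\in Q}c_{A'}\mathbf 1_{A'},\qquad\sum_{A'\in Q}|c_{A'}|\le B,\qquad\|s\|_2\le\rho,\qquad\|e\|_1\le\epsilon.$$

Let $\mathcal F$ have pseudo-dimension at most $v$, where $1\le v\le n$. For $j=1,\dots,J$, let $Q_j$ be a $(\rho_j,B,\epsilon)$-skeleton, with $B\ge1$ and $\rho_J=0$. Denote the decompositions by $\mathbf 1_A=t_j^A+s_j^A+e_j^A$. Set $Q_0=\varnothing$, $\rho_0=1$, $s_0^A=\mathbf 1_A$ and $t_0^A=e_0^A=0$. Finally, fix a $(1/n)$-net $\Lambda_n$.

**Increments.** Put $r_j^A=s_{j-1}^A-s_j^A$, so that $\sum_jr_j^A=\mathbf 1_A$. At level $j$ we regress the vector $z_i=(r_j^A(y_i))_{A\in\Lambda_n}$ on $x_i$. To define the candidates, write

$$t_j^A-t_{j-1}^A=c_0^A+\sum_{A'\in Q_{j-1}\cup Q_j}c_{A'}^A\mathbf 1_{A'}.$$

The class $\mathcal U_j$ consists of the maps $x\mapsto(c_0^A+\sum_{A'}c_{A'}^Af_{A'}(x))_{A\in\Lambda_n}$. Here each $f_{A'}$ is a member of $\mathcal F$, clipped to $[0,1]$ and rounded down to a multiple of $1/n$.

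**Selection.** The rule takes a class $\mathcal U$, a scale $S$ and a complexity $H$. At level $j$ these are $\mathcal U_j$, $S=\sqrt M(\rho_{j-1}+\rho_j)$ and $H=4v|Q_{j-1}\cup Q_j|\log n$. Work in units where $S=1$, and clip all coordinates of all candidates to $[-1,1]$. Let $k=\lceil32H\rceil$ and $\Theta=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$.

For candidates $g,g'$ and $\theta\in\Theta$, let $I=\{i:|g(x_i)-g'(x_i)|_\infty>4\theta\}$. For $i\in I$, let $a_i$ be the first coordinate attaining this norm, and let $\varsigma_i$ be the sign of $(g-g')_{a_i}(x_i)$. If $|I|\ge4k/\theta^2$, divide the first $4k/\theta^2$ elements of $I$ into $k$ consecutive blocks of equal size. In that case, $g'$ *defeats* $g$ at $\theta$ if the block average of

$$\varsigma_i\{g_{a_i}(x_i)-z_{i,a_i}\}$$

exceeds $2\theta$ in more than half of the blocks. No candidate is defeated at $\theta=1$. We select a candidate that is undefeated at all $\theta\ge\widehat\theta$, with $\widehat\theta\in\Theta$ as small as possible. Call it $\widehat f_j$, in the original units.

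**Projection.** Put $\widetilde F_A=\sum_j\widehat f_{j,A}$. Consider the probability measures whose $\nu$-density is at most $M$ and is constant on the atoms generated by $\Lambda_n$. The *multiscale estimator* $\widehat P_x$ minimizes $\max_{A\in\Lambda_n}|P(A)-\widetilde F_A(x)|$ over these measures $P$.

## 3 Theory

The following condition is in force throughout.

**Assumption 1.** Some $A\in\Lambda$ has $0<\nu(A)<1$. There are $C_0,V\ge1$ such that, for each $\delta\in(0,1]$, there is a $\delta$-net with at most $C_0\delta^{-V}$ elements.

The covering condition holds for every $\nu$ when $\Lambda$ has VC dimension $V$ (Haussler, 1995). For a family totally ordered by inclusion it holds with $C_0=2$ and $V=1$, since then $\nu(A\triangle A')=|\nu(A)-\nu(A')|$.

### 3.1 General theory for the multiscale estimator

**Theorem 1.** *For every law in $\mathcal M(\mathcal F,b)$, the multiscale estimator satisfies*

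$$R(\widehat P)^{1/2}\lesssim J\epsilon+JB\Big(b+\frac1n\Big)+\sqrt{\frac vn}\,\log n\sum_{j=1}^J(\rho_{j-1}+\rho_j)\,|Q_{j-1}\cup Q_j|^{1/2}.$$

Fine levels involve many regression functions, but their responses have small variance. For nested sets and orthants the two effects cancel, up to logarithms.

**Corollary 1.** *With suitable skeletons, uniformly over $\mathcal M(\mathcal F,b)$,*

$$R(\widehat P)\lesssim\{b^2+(v/n)^{2/(V+1)}\}\log^4n.$$

*If $\Lambda$ consists of the lower orthants of $\mathbb R^u$, or of all rectangles $\prod_i(a_i,b_i]$ with $-\infty\le a_i<b_i<\infty$, then for every $\nu$,*

$$R(\widehat P)\lesssim(b^2+v/n)\log^{2u+4}n.$$

### 3.2 General theory for the optimal exponent

Call $h$ a *perturbation* if $\|h\|_\infty\le1$ and $\int h\,d\nu=0$. Distinguishing $(1+h/2)\nu$ from $\nu$ takes about $\|h\|_2^{-2}$ observations.

**Definition 2.** For $0<\tau<\epsilon\le1/2$, let

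$$D(\epsilon,\tau)=\sup\frac{\sum_{j=1}^N\|h_j\|_2^{-2}}{\max_{A\in\Lambda}\#\{j:|h_j(A)|>\tau\}}.$$

The supremum is over finite lists of perturbations with $\|h_j\|_\Lambda\ge\epsilon$, repetitions allowed, and is zero if there are none. The *localization index* is

$$\lambda=\lambda(\Lambda,\nu)=\sup_{\eta>0}\ \limsup_{\epsilon\to0}\frac{\log D(\epsilon,\epsilon^{1+\eta})}{\log(1/\epsilon)}.$$

The numerator of $D$ is the cost of detecting the perturbations one at a time. The denominator is the largest number of them that a single $F_A^*$ would have to record.

The quantity $D$ is finite, because $\|h_j\|_2\ge\epsilon$ and each $h_j$ moves some member of an $(\epsilon-\tau)/2$-net by more than $\tau$. The single perturbation

$$h=\epsilon\,\frac{\mathbf 1_A-\nu(A)}{\nu(A)\nu(A^c)}\tag{2}$$

shows that $\lambda\ge2$. Let $\mathcal N_k$ be the class of ReLU networks on $[0,1]$ with one hidden layer of $48k$ units.

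**Theorem 2.** *Let $0<\tau<\epsilon\le1/2$ and $\kappa=\epsilon/\tau$.*

*(a) Let $D\ge\max\{D(\epsilon,\tau),\epsilon^{-2}\}$ and $J\in\mathbb N$. With suitable skeletons, uniformly over $\mathcal M(\mathcal F,b)$,*

$$R(\widehat P)^{1/2}\lesssim J(18\kappa)^J\Big(\epsilon+b+\frac1n\Big)+J^{3/2}\kappa\,\epsilon^{1-2/J}\sqrt{\frac{Dv\log(1/\tau)}n}\,\log n.$$

*(b) The class $\mathcal N_k$ has pseudo-dimension at most $146k$. There are constants $c,C>0$ such that, if $k\ge C\log(1/\tau)$ and $n\le ckD(\epsilon,\tau)/\log(1/\epsilon)$, then $\mathfrak R_n(\mathcal N_k,\tau)\ge\epsilon^2/64$. The lower bound holds under the uniform design.*

Both parts place the critical sample size near $vD(\epsilon,\tau)$. This leads to our main result.

**Theorem 3.** *For $\lambda'>0$, the following statements are equivalent.*

*(i) $\lambda'\ge\lambda(\Lambda,\nu)$.*

*(ii) For every $\eta>0$ there is $C_\eta$ such that*

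$$\mathfrak R_n(\mathcal F,b)\le C_\eta n^\eta\{b^2+(v/n)^{2/\lambda'}\}$$

*for all $1\le v\le n$, all $b\ge0$ and all classes $\mathcal F$ of pseudo-dimension at most $v$.*

*When they hold, the multiscale estimator attains the bound.*

Theorem 3 reduces the statistical question to a calculation on the response space. In the next result, "half-spaces" may mean either all closed half-spaces or only the lower ones, which are the subgraphs of affine functions on $\mathbb R^{u-1}$.

**Theorem 4.**

*(a) Always $2\le\lambda\le V+1$.*

*(b) For nested families, lower orthants and rectangles, $\lambda=2$.*

*(c) Let $u\ge2$, and suppose that $\nu$ is at least a positive multiple of Lebesgue measure on some ball of $\mathbb R^u$. Then $\lambda=u+1$ for half-spaces and $\lambda=u+2$ for closed Euclidean balls.*

Lower orthants and lower half-spaces both have VC dimension $u$. They lie at the two ends of the range in (a).

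### 3.3 ReLU neural networks theory

Let $\mathcal X=[0,1]^d$, and let $\mathcal H=\mathcal H(l,\mathcal P)$ be the hierarchical composition class with smoothness constant $C_*$, defined in Appendix A. Let $(p,K)\in\mathcal P$ maximize the ratio of input dimension to smoothness, and put $\gamma=K/p$. The mean regression rate is $\phi_n=n^{-2/(2+\gamma)}$ (Kohler and Langer, 2021).

**Theorem 5.** *In parts (b)–(d), suppose that $l$ and $C_*$ are sufficiently large in terms of $d$ and $\mathcal P$.*

*(a) For every $\Lambda$, the multiscale estimator built from dense ReLU networks has risk at most $n^{-2/(\lambda+\gamma)+o(1)}$ on $\mathcal M(\mathcal H,0)$. For the families in Theorem 4(b) and (c), the factor $n^{o(1)}$ is a power of $\log n$.*

*(b) If $d\ge K$, then $\mathfrak R_n(\mathcal H,0)\gtrsim\phi_n$. Hence the minimax rate is $\phi_n\,n^{o(1)}$ whenever $\lambda=2$.*

*(c) Let $\Lambda$ be the half-spaces, with $\nu$ as in Theorem 4(c). Suppose that some pair in $\mathcal P$ has input dimension at least two, and that $d\ge K+\lceil pu\lceil2p\rceil\rceil$. Then*

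$$\mathfrak R_n(\mathcal H,0)=n^{-2/(u+1+\gamma)+o(1)}.$$

*(d) Suppose in addition that $\mathcal P$ contains a pair $(p',d)$. Even if $X$ is known to be uniform on $[0,1]^d$, the minimax risk is at least*

$$n^{-2/\{u+1+\gamma-2u/(d-K+1)\}-o(1)}.$$

Parts (a) and (b) show that a multivariate conditional distribution function costs no more in Kolmogorov distance than a single conditional probability, apart from logarithms. Part (c) shows that the same assumption on every linear projection of $Y$ leads to a curse of dimensionality in the response. The least favorable design in (c) is discrete. By (d), the rate is strictly slower than $\phi_n$ under the uniform design as well, and the gap between our upper and lower exponents closes as $d$ grows.

## 4 Conclusion

This paper determines how much event-by-event structure reveals about a conditional law. The answer is governed by the localization index, which separates families that have the same VC dimension and the same rate for prespecified events.

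Several questions remain. For a general family, our lower bound uses an approximation error that is polynomially smaller than the estimation error but is not zero. For the exactly specified class $\mathcal H$, we have proved optimality of the exponent $2/(\lambda+\gamma)$ only when $\lambda=2$ and for half-spaces. We also assume that $\nu$ and $M$ are known, and we make no claim that the selection step can be computed efficiently.

# Appendix

## A Neural Network Preliminaries

Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite. A *constituent* of type $(p,K)\in\mathcal P$ is a function $\mu:\mathbb R^K\to\mathbb R$ whose Lipschitz constant and Hölder norm of order $p$ are at most $C_*$. This norm bounds all derivatives of order less than $p$, together with the Hölder constants of the highest of them. Let $\mathcal H(0,\mathcal P)$ consist of the coordinate maps. For $l\ge1$, let $\mathcal H(l,\mathcal P)$ consist of the functions $\mu(f_1,\dots,f_K)$, where $\mu$ is a constituent and $f_i\in\mathcal H(l-1,\mathcal P)$.

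We use two published facts.

1. For $b\in(0,1/2)$, each member of $\mathcal H$ is uniformly within $b$ on $[0,1]^d$ of a dense ReLU network with a common architecture of depth $O(\log(1/b))$ and width $O(b^{-\gamma/2})$ (Kohler and Langer, 2021, Theorem 3).
2. ReLU networks with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019).

The architecture in the first fact therefore has pseudo-dimension

$$v\lesssim b^{-\gamma}\log^3(1/b).\tag{3}$$

## B Proofs for the General Theory

### B.1 Proof of Theorem 1

We first analyze the selection rule. Its error does not depend on the number of coordinates.

**Lemma 1.** *Let $(x_i,z_i)$ be independent copies of $(X,Z)$, where $Z$ is a random vector with $\mathbb E(Z_a^2\mid X)\le S^2$ for each coordinate $a$. Put $f^*(x)=\mathbb E(Z\mid X=x)$. Suppose that $\mathcal U$ has at most $e^H$ restrictions to any $2n$ points, where $H\ge\log n$. Suppose also that some $g^*\in\mathcal U$ has $|g^*-f^*|_\infty\le\beta$ almost surely. Then the selected function satisfies*

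$$\mathbb E|\widehat f(X)-f^*(X)|_\infty^2\lesssim\beta^2+\frac{S^2H\log n}n.$$

*Proof.* Take $S=1$. Then $|f^*|_\infty\le1$, so clipping preserves the hypotheses. The claim is trivial if $\beta>1$. Otherwise, let $\theta_*$ be the smallest element of $\Theta$ that is at least $\beta$. It satisfies $\theta_*\le2\max\{\beta,1/n\}$.

Condition on the design. For given $(g,g',\theta)$, the blocks, coordinates and signs are then fixed. The block averages of $\varsigma_i\{f^*_{a_i}(x_i)-z_{i,a_i}\}$ are independent and centered, with variance at most $\theta^2/4$. By Chebyshev's inequality, each lies outside $[-\theta,\theta]$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-k/8}\le e^{-4H}$. There are at most $ne^{2H}$ distinct comparisons. Hence, with probability at least $1-1/n$, in every comparison more than half of these averages lie in $[-\theta,\theta]$.

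Work on this event, and let $\theta\ge\theta_*$. When $g=g^*$, a majority of the block statistics are at most $\beta+\theta\le2\theta$. Thus $g^*$ is undefeated at $\theta$, and so $\widehat\theta\le\theta_*$. When $(g,g')=(\widehat f,g^*)$ and $|I|\ge4k/\theta^2$, a majority of the block statistics exceed $4\theta-\beta-\theta\ge2\theta$. Since $\widehat f$ is undefeated at $\theta$, this case cannot occur. Writing $\Pi_n$ for the empirical design, we obtain

$$\Pi_n\{|\widehat f-g^*|_\infty>4\theta\}\le\frac{4k}{n\theta^2},\qquad\theta\in\Theta,\ \theta\ge\theta_*.$$

The sets $\{|g-g^*|_\infty>4\theta\}$, with $g\in\mathcal U$ and $\theta\in\Theta$, have at most $ne^H$ traces on $2n$ points. We apply the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/n$, every such set $E$ satisfies

$$\Pi(E)\le2\Pi_n(E)+\frac{4\log(4n^2e^H)}n.$$

On both events, $W=|\widehat f-g^*|_\infty$ therefore has $\Pi(W>4\theta)\lesssim H/(n\theta^2)$ for all $\theta\ge\theta_*$ in $\Theta$. Since $W\le2$,

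$$\int W^2\,d\Pi\le16\theta_*^2+\sum_{\theta\in\Theta,\ \theta\ge\theta_*}64\theta^2\,\Pi(W>4\theta)\lesssim\beta^2+\frac{H\log n}n.$$

The exceptional events contribute $O(1/n)$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 1.* On $2n$ points, a clipped and rounded member of $\mathcal F$ is determined by the $2n^2$ indicators $\mathbf 1\{f(x_i)\ge m/n\}$, $1\le m\le n$. By Sauer's lemma there are at most $(2n^2+1)^v\le n^{4v}$ possibilities. Thus $\mathcal U_j$ has at most $e^H$ restrictions.

Since $P_x^*\le M\nu$, we have $\mathbb E\{r_j^A(Y)^2\mid X\}\le M(\rho_{j-1}+\rho_j)^2$. Moreover,

$$r_j^A=(t_j^A-t_{j-1}^A)+(e_j^A-e_{j-1}^A).$$

The candidate built from the functions $G_{A'}$ is therefore within $\beta=2B(b+1/n)+2M\epsilon$ of the regression function at level $j$. These regression functions sum over $j$ to $(F_A^*)_{A\in\Lambda_n}$. By Lemma 1 and Minkowski's inequality, the asserted bound holds for $\{\mathbb E\,T(X)^2\}^{1/2}$, where $T(x)=\max_{A\in\Lambda_n}|\widetilde F_A(x)-F_A^*(x)|$.

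Averaging the density of $P_x^*$ over the atoms of $\Lambda_n$ gives a feasible measure that agrees with $P_x^*$ on $\Lambda_n$. Hence $|\widehat P_x(A)-P_x^*(A)|\le2T(x)$ for $A\in\Lambda_n$. Both measures are at most $M\nu$, so passing to all of $\Lambda$ adds at most $2M/n$. ∎

### B.2 Proof of Corollary 1

A $\delta$-net is both a $(\sqrt\delta,1,0)$-skeleton and a $(0,1,\delta)$-skeleton. Take $Q_j$ to be a smallest $2^{-j}$-net, and choose $J\ge1$ with $\epsilon=2^{-J}\asymp(v/n)^{1/(V+1)}$. The sum in Theorem 1 is $O(J\epsilon^{-(V-1)/2})$, which gives the first claim.

For orthants, let $J=\lceil\log_2n\rceil$ and $\delta=2^{-j}$ with $j\le J$. In each coordinate $i$, choose at most $2/\delta$ thresholds that form a $\delta$-net for the nested sets $\{y:y_i\le t\}$. Every orthant is then within $\nu$-measure $u\delta$ of an orthant whose corner lies on the resulting grid.

Number the grid intervals in each coordinate, starting from $-\infty$, and group them into dyadic blocks of indices. There are at most $L\lesssim\log n$ block lengths. Call a product of blocks a dyadic box. Each grid orthant is a disjoint union of at most $L^u$ dyadic boxes. Each point lies in at most $L^u$ dyadic boxes, so at most $L^u/\delta$ boxes have mass at least $\delta$.

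The indicator of a box is a signed sum of at most $2^u$ orthant indicators. Let $Q_j$ contain the orthants needed for the boxes of mass at least $\delta$, or one arbitrary orthant if there are no such boxes. Then $|Q_j|\le(2L)^u/\delta$.

Discard the lighter boxes from the decomposition of a grid orthant. The residual from the original orthant is bounded by one and is supported on a set of measure at most $\delta'=(u+L^u)\delta$. Thus $Q_j$ is both a $(\sqrt{\delta'},(2L)^u,0)$-skeleton and a $(0,(2L)^u,\delta')$-skeleton. Theorem 1 gives $R(\widehat P)^{1/2}\lesssim(b+\sqrt{v/n})\log^{u+2}n$. Rectangles follow by inclusion–exclusion. ∎

### B.3 Proof of Theorem 2(a)

The next lemma converts a bound on the packing quantity $D$ into small skeletons.

**Lemma 2.** *In the setting of Theorem 2(a), put $L=\epsilon^{-1/J}$ and $B=(18\kappa)^J$. There are $(\rho_j,B,2B\epsilon)$-skeletons $Q_1\subset\dots\subset Q_J$, with $\rho_j=2L^{-j}$ for $j<J$ and $\rho_J=0$, such that*

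$$|Q_j|\lesssim J\kappa^2D\epsilon^2L^{2j+2}\log(1/\tau).$$

*Proof.* Let $\Lambda'$ be a smallest $(\tau/2)$-net. Let $E$ be the finite-dimensional subspace of $L^2(\nu)$ consisting of functions that are constant on the atoms of $\Lambda'$. Let $\mathcal K$ be the set of perturbations $h\in E$ with $\max_{A\in\Lambda'}|h(A)|\ge\epsilon$. Write $S(h)=\{A\in\Lambda':|h(A)|>\tau/2\}$.

**A distribution that detects every perturbation.** If a perturbation has $|h(A)|>\tau$, then the net point of $A$ belongs to $S(h)$. Definition 2 therefore gives

$$\max_{A\in\Lambda'}\sum_iz_i\mathbf 1\{A\in S(h_i)\}\ge\frac1D\sum_iz_i\|h_i\|_2^{-2}$$

for all finite lists $h_i\in\mathcal K$ and all integers $z_i\ge0$. By scaling and continuity, it holds for real $z_i\ge0$.

Consequently, every convex combination of the vectors $\|h\|_2^2\mathbf 1_{S(h)}\in\mathbb R^{\Lambda'}$, $h\in\mathcal K$, has a coordinate that is at least $1/D$. Separating their convex hull from the open set $(-\infty,1/D)^{\Lambda'}$ yields a probability vector $w$ on $\Lambda'$ such that

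$$\|h\|_2^2\,w(S(h))\ge1/D\qquad\text{for all }h\in\mathcal K.\tag{4}$$

If $\mathcal K$ is empty, take any $w$.

**A representation at each scale.** Fix $j\in\{1,\dots,J\}$ and put $m_j=D\epsilon^2L^{2j}\ge1$. Write $\mathbb E_w$ for the average over $A\sim w$. We claim that every $A_0\in\Lambda'$ satisfies

$$\mathbf 1_{A_0}=c_0+e+s+2\kappa\,\mathbb E_w[c_A\mathbf 1_A]\tag{5}$$

for some $c_0\in\mathbb R$, $e,s\in E$ and $c\in\mathbb R^{\Lambda'}$ with

$$\|e\|_1\le\epsilon,\qquad\|s\|_2\le L^{-j},\qquad\mathbb E_w|c_A|\le1,\qquad\max_A|c_A|\le m_j.$$

The possible right-hand sides form a closed convex subset of $E$. If it omits $\mathbf 1_{A_0}$, separation gives $h\in E$ with $\int h\,d\nu=0$ and

$$h(A_0)>\epsilon\|h\|_\infty+L^{-j}\|h\|_2+2\kappa\max_c\mathbb E_w[c_Ah(A)].$$

Normalize so that $h(A_0)=\epsilon$. Then $h\in\mathcal K$ and $\|h\|_2\le\epsilon L^j$, so (4) gives $w(S(h))\ge1/m_j$. The choice

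$$c_A=\frac{\operatorname{sign}(h(A))\,\mathbf 1\{A\in S(h)\}}{w(S(h))}$$

is therefore admissible. It makes the last term exceed $\kappa\tau=\epsilon$, which is a contradiction. This proves (5).

**Sampling, with the previous level as a control variate.** Put $B_j=(18\kappa)^j$. We construct $Q_j\subset\Lambda'$ by induction, so that each $A\in\Lambda'$ has a decomposition as in Definition 1 with parameters $(2L^{-j},B_j,B_j\epsilon)$. For $j=0$, take $Q_0=\varnothing$ and $s=\mathbf 1_A$.

Let $\mathbf 1_A=t^A+s^A+e^A$ be the decompositions at level $j-1$. Draw $N=\lceil64\kappa^2L^2m_j\rceil$ sets independently from $w$. Let $\widehat{\mathbb E}$ be their empirical average, and put $\Delta=\mathbb E_w-\widehat{\mathbb E}$. Fix $A_0$ and its representation (5). Since $\mathbb E_wc_A^2\le m_j$,

$$\mathbb E\big\|\Delta[c_As^A]\big\|_2^2\le\frac{4m_jL^{2-2j}}N\le\frac{L^{-2j}}{16\kappa^2}.$$

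By Markov's inequality, with probability at least $1/2$ we have both

$$2\kappa\big\|\Delta[c_As^A]\big\|_2\le L^{-j}\qquad\text{and}\qquad\widehat{\mathbb E}|c_A|\le4.\tag{6}$$

Repeat the sampling $\lceil\log_2(2|\Lambda'|)\rceil\lesssim\log(1/\tau)$ times. With positive probability, every $A_0\in\Lambda'$ has a sample for which (6) holds. Fix such an outcome, and let $Q_j$ be the union of $Q_{j-1}$ with all the samples. Using the sample that works for $A_0$, rewrite (5) as

$$\mathbf 1_{A_0}=\Big(c_0+2\kappa\widehat{\mathbb E}[c_A\mathbf 1_A]+2\kappa\Delta[c_At^A]\Big)+\Big(s+2\kappa\Delta[c_As^A]\Big)+\Big(e+2\kappa\Delta[c_Ae^A]\Big).$$

The first bracket is a constant plus a combination of indicators from $Q_j$, with coefficient sum at most $2\kappa(4+5B_{j-1})\le B_j$. The second has $L^2$ norm at most $2L^{-j}$. The third has $L^1$ norm at most $\epsilon+10\kappa B_{j-1}\epsilon\le B_j\epsilon$. This completes the induction, and adding the sample sizes gives the bound on $|Q_j|$.

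Passing from $\Lambda'$ to $\Lambda$ adds at most $\tau/2$ to the $L^1$ error. At level $J$, the second bracket has $L^1$ norm at most $2\epsilon$, and we move it into the third. The total $L^1$ error is at most $(B+3)\epsilon\le2B\epsilon$. ∎

For these skeletons, $(\rho_{j-1}+\rho_j)|Q_j|^{1/2}\lesssim\kappa\epsilon L^2\{JD\log(1/\tau)\}^{1/2}$. Theorem 2(a) now follows from Theorem 1. ∎

### B.4 Proof of Theorem 2(b)

All our lower bounds use the following form of Assouad's argument.

**Lemma 3.** *Let $h_1,\dots,h_N$ be perturbations with $\|h_j\|_\Lambda\ge\epsilon$ and $\|h_j\|_2\le\sigma$. Let $\varphi_j:\mathcal X\to[0,1]$ be such that the sets $\{\varphi_j>0\}$ are disjoint. Suppose that $\Pi(\varphi_j>0)\le1/(\alpha N)$ and $\Pi(\varphi_j=1)\ge\alpha/N$ for some $\alpha>0$. Consider the conditional densities*

$$1+\frac12\sum_j\omega_j\varphi_j(x)h_j(y),\qquad\omega\in\{0,1\}^N,$$

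*with respect to $\nu$. If $n\le\alpha N/\sigma^2$, every estimator has risk at least $\alpha\epsilon^2/32$ for some $\omega$.*

*Proof.* Take two vectors that differ only in coordinate $j$. For one observation, the chi-square divergence of the law with $\omega_j=1$ from the law with $\omega_j=0$ is at most $\sigma^2/(4\alpha N)$. The laws of the sample therefore have Kullback–Leibler divergence at most $1/4$, and total variation distance at most $1/2$.

Where $\varphi_j(x)=1$, the two conditional laws are at distance at least $\epsilon/2$ over $\Lambda$. The two squared losses of any estimate then sum to at least $\epsilon^2/8$, so the two expected losses at $x$ average to at least $\epsilon^2/32$. Average over $\omega$ and integrate over $\bigcup_j\{\varphi_j=1\}$. ∎

In this construction $P_x^*\le\frac32\nu$, and

$$F_A^*=\nu(A)+\frac12\sum_j\omega_jh_j(A)\varphi_j.\tag{7}$$

*Proof of Theorem 2(b).* A member of $\mathcal N_k$ has at most $48k$ kinks. Given $3(48k+1)$ distinct points with thresholds, group them into consecutive triples. Each triple has an above/below pattern that no affine function produces. Producing all of these patterns would require $48k+1$ kinks. Hence the pseudo-dimension is at most $144k+2$.

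Choose a list whose ratio in Definition 2 is at least $D(\epsilon,\tau)/2$. Its $L^2$ norms lie in $[\epsilon,1]$. By splitting this range dyadically, we obtain a sublist of $N$ perturbations, with norms in $(\sigma/2,\sigma]$, such that

$$\frac N{m\sigma^2}\gtrsim\frac{D(\epsilon,\tau)}{\log(1/\epsilon)},\qquad m=\max_A\#\{j:|h_j(A)|>\tau\}\in[1,N].$$

Draw $N'=\lceil kN/m\rceil$ members of the sublist with replacement. For each $A$ in a smallest $\tau$-net, the number of draws with $|h_j(A)|>\tau$ is binomial with mean at most $2k$. By Chernoff's bound, it exceeds $12k$ with probability at most $2^{-12k}$. Since $k\ge C\log(1/\tau)$, some outcome avoids this for the whole net. For that outcome, every $A\in\Lambda$ has $|h_j(A)|>2\tau$ for at most $12k$ draws.

Divide $[0,1]$ into $N'$ equal intervals. Let $\varphi_j$ be the trapezoid that vanishes outside the $j$th interval and equals one on its middle half. It requires four ReLU units. Deleting from (7) the terms with $|h_j(A)|\le2\tau$ changes $F_A^*$ by at most $\tau$ and leaves a member of $\mathcal N_k$. Thus all the laws in Lemma 3 belong to $\mathcal M(\mathcal N_k,\tau)$. For small $c$ we have $n\le N'/(2\sigma^2)$, so the lemma applies with $\alpha=1/2$. ∎

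### B.5 Proof of Theorem 3

Assume (i). It suffices to treat $\lambda'=\lambda$. Fix $J$ and set

$$\epsilon=(v/n)^{1/\lambda}\ge n^{-1/2},\qquad\tau=\epsilon^{1+1/J^2},\qquad D=\epsilon^{-\lambda-1/J}.$$

By the definition of $\lambda$, this $D$ is admissible in Theorem 2(a) once $\epsilon$ is below a constant depending on $J$. For larger $\epsilon$ the claim is trivial, because the risk is at most one. We have $\kappa^J=Dv/n=\epsilon^{-1/J}$, and hence

$$R(\widehat P)^{1/2}\le C_J\,\epsilon^{-4/J}(b+\epsilon)\log^{3/2}n\le C_J\,n^{2/J}(b+\epsilon)\log^{3/2}n.$$

Taking $J>4/\eta$ proves (ii).

Conversely, suppose that $\lambda'<a<\lambda$. There are $\eta_0>0$ and a sequence $\epsilon\to0$ along which $D(\epsilon,\epsilon^{1+\eta_0})\ge\epsilon^{-a}\log^2(1/\epsilon)$. Take $k=\lceil1/\epsilon\rceil$, $v=146k$, $n=\lfloor k\epsilon^{-a}\rfloor$ and $b=\epsilon^{1+\eta_0}$. For small $\epsilon$, Theorem 2(b) gives $\mathfrak R_n(\mathcal N_k,b)\ge\epsilon^2/64$. The bound in (ii) is of order $n^\eta(\epsilon^{2+2\eta_0}+\epsilon^{2a/\lambda'})$, which is $o(\epsilon^2)$ for small $\eta$. Hence (ii) fails. ∎

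## C Proof of Theorem 4

Parts (a) and (b) follow from (2), Corollary 1 and Theorem 3.

For the upper bounds in (c), recall that half-spaces have $O(m^u)$ traces on $m$ points, and balls have $O(m^{u+1})$. Haussler's packing lemma states that a family with $O(m^V)$ traces has $\delta$-separated subfamilies of size $O(\delta^{-V})$ under normalized counting measure (Matoušek, 1999, Lemma 5.14). The same holds under $\nu$, since a finite $\delta$-separated family remains $(\delta/2)$-separated on some large sample from $\nu$. Assumption 1 therefore holds with $V=u$ and $V=u+1$, respectively, and (a) applies.

For the lower bounds, translate and dilate so that $\nu\ge c_0\,\mathrm{Leb}$ on $[-3,3]^u$. Let $\varrho\le1$ be the $\nu$-density of the restriction of $c_0\,\mathrm{Leb}$ to this cube. Suppose that $\tilde h$ is supported in the cube, with $|\tilde h|\le1$ and $\int\tilde h\,dy=0$. Then $h=\varrho\tilde h$ is a perturbation, and

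$$h(A)=c_0\int_A\tilde h\,dy,\qquad\max\{\|h\|_2^2,\|h\|_\Lambda\}\le\|h\|_1=c_0\int|\tilde h|\,dy.$$

From now on, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

**Lemma 4.** *Let $\Lambda$ be the half-spaces, and fix $\eta\in(0,1)$ and $k\ge2$. There is $c>0$ with the following property. For all small $\epsilon$ there are $N_0$ perturbations $h_a$ such that*

$$c\epsilon^{-u(1-\eta)}\le N_0\le\epsilon^{-u(1-\eta)},\qquad\|h_a\|_1\le\epsilon,\qquad\|h_a\|_\Lambda\ge c\epsilon,$$

*and each half-space $A$ has $|h_a(A)|>\epsilon^k$ for at most one $a$.*

*Proof.* Write $y=(y',y_u)$. Let $a=(a_0,a')$ range over an $\epsilon^{1-\eta}$-separated subset of the unit ball of $\mathbb R^u$, of the stated size. Choose an integer $q$ with $q\eta\ge k$. For a small constant $c_1$, define

$$\tilde h_a(y)=c_1\,\chi(|y'|^2)\,\chi^{(q+1)}\Big(\frac{y_u-a_0-\langle a',y'\rangle}\epsilon\Big).$$

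Then $|\tilde h_a|\le1$ and $\|h_a\|_1\le\epsilon$. The integral of $\tilde h_a$ along every vertical line is zero, so $h_a(A)=0$ for vertical half-spaces. Up to complements and Lebesgue null sets, every other half-space has the form $A=\{y_u\le a_0+e_0+\langle a'+e',y'\rangle\}$. For this set,

$$h_a(A)=c_0c_1\epsilon\int\chi(|y'|^2)\,\chi^{(q)}\Big(\frac{e_0+\langle e',y'\rangle}\epsilon\Big)\,dy'.$$

Taking $e'=0$ and a suitable $e_0$ shows that $\|h_a\|_\Lambda\ge c\epsilon$.

For a given $A$, all but at most one $a$ have $|(e_0,e')|\ge\epsilon^{1-\eta}/2$. Consider such an $a$. If $|e_0|>|e'|+\epsilon$, the integrand vanishes. Otherwise $|e'|\ge\epsilon^{1-\eta}/8$ for small $\epsilon$. Integrating by parts $q$ times in the direction of $e'$ then gives

$$|h_a(A)|\le C_q\,\epsilon(\epsilon/|e'|)^q\le8^qC_q\,\epsilon^{1+q\eta}\le\epsilon^k.\qquad∎$$

With $k=2$, Lemma 4 gives $D(c\epsilon,(c\epsilon)^{3/2})\ge c\epsilon^{-1-u(1-\eta)}$ for small $\epsilon$. Letting $\eta\to0$ proves that $\lambda\ge u+1$ for half-spaces.

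For balls, let $(z,r)$ range over a maximal $\epsilon^{1-\eta}$-separated subset of $\{|z|\le\frac12\}\times[1,2]$, and put

$$\tilde h_{z,r}(y)=c_1|y-z|^{1-u}\,\chi'\Big(\frac{|y-z|-r}\epsilon\Big).$$

For small $c_1$ we have $\|h_{z,r}\|_1\le\epsilon$, and the ball with center $z$ and radius $r$ shows that $\|h_{z,r}\|_\Lambda\ge c\epsilon$.

Let $A$ be the ball with center $z'$ and radius $r'$, and put $e=|z-z'|$. In polar coordinates about $z$, each direction $\theta$ contributes $O(\epsilon)$ to $h_{z,r}(A)$. It contributes zero unless $z+s\theta\in\partial A$ for some $s\in[r-\epsilon,r+\epsilon]$. That condition forces

$$|r-r'|\le e+\epsilon,\qquad\langle\theta,z-z'\rangle=\frac{r'^2-e^2-s^2}{2s},\qquad|r'^2-e^2|\lesssim1+e.$$

By the last relation, the fraction varies by $O((1+e)\epsilon)$ as $s$ ranges over its interval.

Suppose that $|(z,r)-(z',r')|\ge\epsilon^{1-\eta}/2$ and that some direction contributes. The first relation gives $e\ge\epsilon^{1-\eta}/8$. The contributing directions thus lie in a slab of width $O(\epsilon^\eta)$, whose spherical measure is $O(\epsilon^{\eta/2})$. Hence $|h_{z,r}(A)|\lesssim\epsilon^{1+\eta/2}$ for all but at most one $(z,r)$. It follows that

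$$D\big(c\epsilon,(c\epsilon)^{1+\eta/3}\big)\gtrsim\epsilon^{-1-(u+1)(1-\eta)}$$

for small $\epsilon$. Letting $\eta\to0$ gives $\lambda\ge u+2$. ∎

## D Proof of Theorem 5

**Part (a).** Take the networks of Appendix A with $b=n^{-1/(\lambda+\gamma)}$. By (3), $v/n\lesssim b^\lambda\log^3n$. Theorem 3 gives the general bound. For the listed families, Corollary 1 gives the logarithmic version, using the values of $V$ from Appendix C.

Two observations are used in the remaining parts. First, a sum of disjointly supported copies of a fixed smooth bump, rescaled to width $\delta\le1$ and with heights at most $\delta^p$, has bounded Hölder norm of order $p$. Second, sums, squares and affine maps with bounded coefficients are constituents after a cutoff outside a bounded set. Dummy arguments and identity maps adjust the input dimension and the depth. The resulting requirements on $l$ and $C_*$ depend only on $d$ and $\mathcal P$, and not on $\eta$.

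**Part (b).** This is the classical construction of Stone (1982). Let $\delta=\epsilon^{1/p}$, and let every $h_j$ be the perturbation (2), for which $\|h\|_1=2\epsilon$ and $\|h\|_2\lesssim\epsilon$. Use the uniform design and $N\asymp\delta^{-K}$ disjoint bumps of width $\delta$ in the first $K$ coordinates. Every function (7) belongs to $\mathcal H$. Lemma 3 applies when $n\le c\epsilon^{-2-\gamma}$, and gives risk $\gtrsim\phi_n$.

**Part (c).** Put $q=\lceil2p\rceil$, $d'=\lceil pqu\rceil$ and $k=K+d'\le d$. For a large integer $m$, let $\delta=m^{-q}$ and $\epsilon=\delta^p$. Fix $\eta\in(0,1)$ and take the perturbations from Lemma 4. Since $N_0\le\epsilon^{-u}\le m^{d'}$, we can assign them distinct points $z_a\in\{0,1/m,\dots,1-1/m\}^{d'}$.

Write $x=(\xi,z)$ with $\xi\in[0,1]^K$ and $z\in[0,1]^{d'}$, setting any further coordinates to zero. Let $\Xi=\{0,\delta,\dots,1-\delta\}^K$. Let $\Pi$ be uniform on the $N=N_0\epsilon^{-\gamma}$ points $(\xi,z_a)$ with $\xi\in\Xi$. In Lemma 3, use the indicators of these points, with the perturbation $h_a$ at $(\xi,z_a)$. Then

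$$F_A^*(\xi,z_a)=\nu(A)+\tfrac12\omega_{a,\xi}h_a(A).$$

Fix $A$ and $\omega$. We show that this function agrees with a member of $\mathcal H$ on the design. Let $a$ maximize $|h_a(A)|$, and define

$$\mu(\xi)=\tfrac12h_a(A)\sum_{\xi'\in\Xi}\omega_{a,\xi'}\,\chi\big(4|\xi-\xi'|^2/\delta^2\big),\qquad\psi(t)=\tfrac\delta2\{1-\chi(m^2t)\}.$$

Both have bounded Hölder norm of order $p$, because $|h_a(A)|\le\delta^p$ and $\delta m^{2p}\le1$. Consider

$$f(x)=\mu\big(\xi_1+\psi(|z-z_a|^2),\,\xi_2,\dots,\xi_K\big).$$

At a design point $(\xi,z_a)$ the shift is zero, so $f=\frac12\omega_{a,\xi}h_a(A)$. At every other design point the shift is exactly $\delta/2$. This moves the argument off all the bumps, so $f=0$. By Lemma 4, the remainder $F_A^*-\nu(A)-f$ is therefore at most $\epsilon^k$ in absolute value on the design.

By uniqueness of expansions in base $1/\delta$, the linear map $\pi(x)=\sum_{i\le k}\delta^{i-1}x_i$ sends the design points to distinct multiples of $\delta^k$. On the design, the remainder thus equals $g(\pi(x))$, where $g$ is a sum of disjoint bumps of width $\delta^k$ and heights at most $\epsilon^k=(\delta^k)^p$. Hence $g$ is a constituent, and $\nu(A)+f+g\circ\pi\in\mathcal H$.

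Lemma 3, with $\alpha=1$ and $\sigma^2=\epsilon$, gives risk at least $c^2\epsilon^2/32$ whenever $n\le c\epsilon^{-1-\gamma-u(1-\eta)}$. Choosing the smallest such $m$ yields

$$\mathfrak R_n(\mathcal H,0)\ge c_\eta\,n^{-2/(u+1+\gamma-u\eta)}.$$

Since $\eta$ is arbitrary, this matches part (a).

**Part (d).** Now write $x=(\xi,z)\in[0,1]^{K-1}\times[0,1]^{d'}$, where $d'=d-K+1\ge2pu$. Apply Lemma 4 with $k=\lceil p'\rceil+1$. Put $\delta=\epsilon^{1/p}$ and $m=\lfloor N_0^{1/d'}\rfloor$, so that $m^2\delta\le\epsilon^{\eta/p}\to0$.

Divide $[0,1]^{d'}$ into $m^{d'}$ equal cubes with centers $z_a$, and assign them distinct perturbations $h_a$. In the box $[0,1]^{K-1}\times[\frac1{8m^2},\frac1{4m^2}]$, choose $\asymp\delta^{-K}m^{-2}$ disjoint balls of radius $\delta$, with centers $\zeta$. Pair $h_a$ with each of the functions

$$\varphi_{a,\zeta}(x)=\chi\Big(\big|(\xi,|z-z_a|^2)-\zeta\big|^2/\delta^2\Big).$$

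There are $N\asymp\delta^{-K}m^{d'-2}$ such functions, and the sets where they are positive are disjoint. The image of Lebesgue measure under $z\mapsto|z-z_a|^2$ has density $\asymp m^{2-d'}$ on the interval above. Hence both $\{\varphi_{a,\zeta}>0\}$ and $\{\varphi_{a,\zeta}=1\}$ have volume $\asymp1/N$.

Fix $A$, and let $a$ maximize $|h_a(A)|$. The terms of (7) with this $a$ form a constituent of type $(p,K)$, evaluated at $(\xi,|z-z_a|^2)$. The sum of the other terms has derivatives of order $i$ bounded by $C_i\epsilon^k\delta^{-i}$, so it is a constituent of type $(p',d)$. Therefore $F_A^*\in\mathcal H$.

Lemma 3 gives risk at least $c_\eta\epsilon^2$ whenever $n\le\alpha N/\epsilon$. Up to constants depending on $\eta$,

$$N/\epsilon\asymp\epsilon^{-1-\gamma-u(1-\eta)(1-2/d')}.$$

Solving for $\epsilon$ and letting $\eta\to0$ completes the proof. ∎
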